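# Optimal Designs for the Microergodic Parameter of a Noisy Matérn Field Have Few Sites

Claude

*Autonomous unpublished manuscript*

A Gaussian Matérn field of known smoothness $\nu$ is observed with Gaussian measurement error of known variance in a compact convex region of $\mathbb R^d$. A total sampling effort $n$ may be distributed over the region in any way, including continuously. It is shown that, for large $n$, every allocation that maximizes the Fisher information about the microergodic parameter uses finitely many sites, and that their number is of exact order $n^{d/(2\nu+d)}$. This holds for all $d$ and $\nu$. When $\nu\le1$, the sites are at least a constant multiple of $n^{-1/(2\nu+d)}$ apart, and the same conclusions hold if the effort consists of $n$ indivisible readings. For an arbitrary design, the loss of efficiency is bounded below in terms of its distance from designs with so few sites. The proofs rest on a convexity property of the information under small-scale rearrangements of a nearly optimal design.

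KEY WORDS: Fisher information; Fixed-domain asymptotics; Matérn class; Measurement error; Optimal design; Replication.

## 1. INTRODUCTION

Anyone planning a geostatistical survey must decide how many sites to visit, where to put them, and how much effort to spend at each. If the purpose is to learn the covariogram, the answer depends on which of its features can be learned at all. For a Matérn covariogram with variance $\sigma^2$, scale parameter $\alpha$ and known smoothness $\nu$, Zhang (2004) proved that neither $\sigma^2$ nor $\alpha$ is consistently estimable from a bounded region in dimension $d\le3$. He also proved that the microergodic parameter $c=\sigma^2\alpha^{2\nu}$ is consistently estimable from error-free Gaussian observations on any bounded infinite set.

Zhang's simulations included some closely spaced locations, following the common view that these help in estimating a covariogram (Stein 1999). This raises the question of how far the estimation of $c$ can be improved by the choice of locations. Without measurement error the information cannot be improved, because any $n$ distinct sites carry Fisher information $n/2$ about $\log c$ when $\alpha$ is fixed. Zhang's framework also includes the Gaussian model with measurement error, and there the design matters.

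For that model, Chen, Simpson, and Ying (2000) obtained the rate $n^{-1/4}$ for the exponential covariogram on an interval. Tang, Zhang, and Banerjee (2021) obtained the rate $n^{-d/(4\nu+2d)}$ on grids with $d\le3$, under an assumption on eigenvalues. The closest result that covers all designs is due to Castruccio (2026, thm. 4). He showed that no set of $n$ locations gives information of larger order than $n^{d/(2\nu+d)}$, and that designs without large gaps attain this order. Because very different designs attain it, the order says little about what the best design looks like.

Evidence on that question has been mostly numerical. Computed designs for covariance estimation tend to contain tight clusters (Zhu and Stein 2005; Zhu and Zhang 2006; Zimmerman 2006; see also De Oliveira and Han 2022). Regular or inhibitory designs supplemented with close pairs have been proposed for practical use (Diggle and Lophaven 2006; Chipeta, Terlouw, Phiri, and Diggle 2017). Bachoc (2014) analyzed perturbed grids under increasing-domain asymptotics. I know of no earlier result that determines the number or the spacing of the sites of an optimal design for the Matérn class.

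I show in this article that, for large $n$, an optimal design uses on the order of $n^{d/(2\nu+d)}$ sites and spends the rest of its effort on replication. For $\nu\le1$, no two of its sites are much closer than the typical spacing. Thus, for the exponential covariogram in the plane, the best way to take $n$ readings uses on the order of $n^{2/3}$ well-separated sites. I also prove a lower bound on the loss of efficiency of every design that is not close to one with so few sites.

In regression design, finite support follows from Carathéodory's theorem, because the information is a finite matrix that is linear in the design measure (Kiefer 1974). Here the information is a nonlinear function of an operator and is not concave. I use the second variation instead. This idea comes from work on extremal measures for pair energies (Björck 1956; Carrillo, Figalli, and Patacchini 2017; Bilyk, Glazyrin, Matzke, Park, and Vlasiuk 2021). The added difficulty is that the interaction between two sites now depends on the entire unknown design and must be controlled uniformly in $n$.

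Section 2 describes the model and the designs. Section 3 states the main results, and Section 4 applies them to two familiar sampling plans. Section 5 discusses limitations and open problems. Proofs are in the Appendix.

## 2. THE MATÉRN MODEL AND SAMPLING DESIGNS

Let $T\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $b$ be a stationary Gaussian field with mean 0 and Matérn covariogram $K(x)=\int\exp(i\omega'x)S(\omega)\,d\omega$, where

$$S(\omega)=\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)\pi^{d/2}}\,\frac{c}{(\alpha^2+|\omega|^2)^{\nu+d/2}},\qquad c=\sigma^2\alpha^{2\nu}. \tag{1}$$

Effort $w$ at a site $x$ yields $b(x)$ plus an independent $N(0,\tau^2/w)$ error, where $\tau^2>0$ is known. When $w$ is an integer, this is the average of $w$ readings.

A *design of effort $n$* is a nonnegative Borel measure $\mu$ on $T$ with total mass $n$. Its *sites* are the points of its support. The design is *exact* if it is a sum of $n$ unit point masses, not necessarily at distinct points. For a general $\mu$, the data are $dY=b\,d\mu+\tau\,dW$, where $W$ is Gaussian white noise with variance measure $\mu$, independent of $b$. This allows continuous sampling along curves or over areas.

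Let $\lambda_1,\lambda_2,\ldots$ be the positive eigenvalues of the integral operator with kernel $K/\tau^2$ on $L^2(\mu)$. The data reduce to independent variables $Z_j\sim N(0,1+\lambda_j)$. With $\alpha$ held fixed, each $\lambda_j$ is proportional to $c$. The Fisher information about $\log c$ is therefore

$$\mathcal I(\mu)=\frac12\sum_j\Big(\frac{\lambda_j}{1+\lambda_j}\Big)^2. \tag{2}$$

A design is *optimal* if it maximizes (2) among all designs of effort $n$, at the given parameter values. An *optimal exact design* maximizes (2) among exact designs. Both exist, because $\mathcal I$ is weakly continuous and both classes are weakly compact. Write $\mathcal I_n^*$ for the maximum over all designs, and call

$$D(\mu)=1-\mathcal I(\mu)/\mathcal I_n^*$$

the *deficiency* of $\mu$.

Throughout,

$$h=n^{-1/(2\nu+d)},\qquad N=h^{-d}=n^{d/(2\nu+d)},$$

and $B(x,r)$ is a closed ball. The letters $C$ and $\kappa$ denote large and small positive constants, whose values may change from line to line. These constants and the threshold $n_0$ depend only on $T$, $\nu$, $\alpha$ and $\sigma^2/\tau^2$.

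## 3. LOCAL CONVEXITY OF THE INFORMATION AND MAIN RESULTS

I first describe the mechanism informally. With effort $n$, the field can be resolved down to distances of order $h$. Readings scattered over a much smaller ball act nearly as a single average. Averaging removes the variation of $b$ within the ball, although that variation is proportional to $c$ and so is informative. Gathering the readings at fewer points retains it. Lemma A.5 makes this precise: near an optimal design, $\mathcal I$ is strictly convex along rearrangements within a small ball that preserve the moments of degree at most $\lfloor\nu\rfloor$.

**Theorem 1.** Let $d\ge1$, $\nu>0$ and $n\ge n_0$. Every optimal design $\mu$ of effort $n$ has the following properties.

(a) Each ball of radius $\kappa h$ contains at most $\binom{\lfloor\nu\rfloor+d}{d}$ sites.

(b) For all $x\in T$, $\mu(B(x,h))\le Cn/N$ and $\mu(B(x,Ch))\ge\kappa n/N$.

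In particular, the number of sites lies between $\kappa N$ and $CN$.

For fields that are not mean square differentiable, close pairs can be excluded altogether, and the effort need not be divisible. This covers the exponential covariogram ($\nu=1/2$) and Whittle's covariogram ($\nu=1$).

**Theorem 2.** Let $d\ge1$, $0<\nu\le1$ and $n\ge n_0$. Let $\mu$ be an optimal design or an optimal exact design of effort $n$. Then any two distinct sites of $\mu$ are at least $\kappa h$ apart. Property (b) of Theorem 1 holds, and the number of sites lies between $\kappa N$ and $CN$.

The order of the separation cannot be improved, because $\kappa N$ points of $T$ cannot all be farther apart than a constant multiple of $h$.

The next theorem applies to every design. It shows that the concentration on few sites is forced even by approximate optimality.

**Theorem 3.** Let $d\ge1$, $\nu>0$ and $n\ge n_0$. There is a constant $C_1\ge1$ with the following property. For every design $\mu$ of effort $n$, there is a set $\Sigma\subset T$ of at most $C_1N$ points such that

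$$\frac1n\,\mu\{x:\operatorname{dist}(x,\Sigma)>th\}\le C\,t^{-\nu}D(\mu)^{1/2},\qquad 0<t\le1. \tag{3}$$

For $p,t\in(0,1]$, call a design *$(p,t)$-diffuse* if, for every set of at most $C_1N$ points, at least a fraction $p$ of the effort lies farther than $th$ from that set. By (3), such a design satisfies

$$D(\mu)\ge\kappa p^2t^{2\nu}. \tag{4}$$

This gives a lower bound for all estimators. Let $c_0$ be the value of $c$ at which designs are evaluated. Keep $\alpha$ fixed, put $\theta=c/c_0$, and define

$$\mathcal R(\mu,\rho)=\inf_{\hat\theta}\ \sup_{|\theta-1|\le\rho}E_\theta(\hat\theta-\theta)^2 .$$

**Corollary 1.** Let $\mu_n$ be $(p,t)$-diffuse designs of effort $n$, with $p$ and $t$ fixed, and let $\mu_n^*$ be optimal designs. If $\rho_n\to0$ and $N\rho_n^2\to\infty$, then

$$\mathcal I_n^*\,\mathcal R(\mu_n^*,\rho_n)\to1\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\mathcal R(\mu_n,\rho_n)}{\mathcal R(\mu_n^*,\rho_n)}\ge1+\kappa p^2t^{2\nu}.$$

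Theorem 3 also describes optimal exact designs when $\nu>1$, although less precisely than Theorem 2 does for $\nu\le1$.

**Corollary 2.** Let $\nu>0$ and $n\ge n_0$. An optimal exact design has deficiency at most $CN/n$. All but a fraction $Ch^{\nu/2}$ of its readings lie within $h^{3/2}$ of a set of at most $C_1N$ points.

An optimal design depends on the parameters. This could be a serious objection, since $\sigma^2$ and $\alpha$ are not consistently estimable when $d\le3$. To first order, however, only $c$ is needed.

**Theorem 4.** Let $\mathcal I_1$ and $\mathcal I_2$ be the informations (2) for two Matérn covariograms with the same $\nu$ and $c$, and with the same $\tau^2$. Then $|\mathcal I_1(\mu)-\mathcal I_2(\mu)|=o(N)$ uniformly over designs of effort $n$. Hence designs that are optimal under one covariogram have deficiency tending to 0 under the other.

## 4. EXAMPLES

In both examples $T=[0,1]^2$, so that $N=h^{-2}$.

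*Example 1.* Take the exponential covariogram, for which $h=n^{-1/3}$. By Theorem 2, an optimal exact design has on the order of $n^{2/3}$ sites. They are at least $\kappa n^{-1/3}$ apart, and each receives at most $Cn^{1/3}$ readings.

Compare a design that divides a fixed fraction $q>0$ of the effort equally among the points $(i/J,j/J)$, $1\le i,j\le J$, where $Jh\to\infty$. The remaining effort may be placed anywhere, for instance in close pairs or clusters. A disc of radius $th$ contains at most a fraction $(2th+1/J)^2$ of the grid. Hence $C_1N$ such discs contain at most a fraction $4C_1t^2+o(1)$. With $t=1/(3\sqrt{C_1})$, the design is $(q/2,t)$-diffuse for large $n$. Its deficiency is therefore at least $\kappa q^2$, however the supplementary points are chosen.

*Example 2.* For any $\nu$, spread the effort uniformly along the $J$ transects $[0,1]\times\{j/J\}$, $1\le j\le J$. No choice of $J=J_n$ is asymptotically optimal.

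To see this, fix a small $\epsilon>0$. If $Jh\le\epsilon$, cover the transects by $CJ/r$ discs of radius $r=\epsilon^{1/2}h$. Lemma A.2(a) then gives $\mathcal I\le C(\epsilon^{1/2}+\epsilon^\nu)N$, which is below $\mathcal I_n^*/2$ when $\epsilon$ is small enough. If $Jh>\epsilon$, a disc of radius $th$ carries at most a fraction $2th(2th+1/J)\le(4t^2+2t/\epsilon)/N$ of the effort. The design is then $(1/2,t)$-diffuse for a fixed small $t$, and (4) applies.

## 5. SUMMARY AND DISCUSSION

With measurement error, the order $N$ of the available information about $c$ is also the order of the number of sites in every optimal design. For $\nu\le1$, the advice to include closely spaced locations is right for this criterion only in its limiting form, which is exact replication.

I have treated $\tau^2$ as known. For exact designs, this matters little if the individual readings are kept. Treating $\tau^2$ as a nuisance parameter lowers (2) by

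$$\frac12\Big\{\sum_j\frac{\lambda_j}{(1+\lambda_j)^2}\Big\}^2\Big/\sum_{j=1}^n\frac1{(1+\lambda_j)^2},$$

where zero eigenvalues are now included. By Lemma A.2(a) this is $O(N^2/n)=o(N)$, so (4) persists up to a term $O(N/n)$.

Other assumptions matter more. The nugget must be genuine measurement error, so that replicates have independent errors. The criterion concerns $c$ alone, and the results do not argue against close pairs when $\nu$ must also be estimated. The constants are not explicit, so the theorems do not say how large the loss is in a particular survey.

Several questions remain. I do not know whether separation holds for $\nu>1$, or whether optimal exact designs then have $O(N)$ distinct sites. I also do not know whether optimal sites in the plane approach a lattice. Finally, binomial sample sizes and Poisson exposure times play the role of effort in spatial generalized linear mixed models. Analogous results are plausible there, but my proofs use the Gaussian formula (2).

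## APPENDIX: PROOFS

### Notation and Elementary Facts

Dividing the data by $\tau$, assume that $\tau=1$. Put $s=\nu+d/2$, $a=d/(2s)$, $m=\lfloor\nu\rfloor$ and $k=\lceil s\rceil$. Then $N=n^a=nh^{2\nu}$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals 1 for $|y|\le1$ and 0 for $|y|\ge2$. By convexity, $T\cap B(x,r)$ contains a ball of radius $\kappa r$ whenever $x\in T$ and $r\le1$.

Let $H$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R^d$. Its squared norm $\|f\|^2$ is a constant multiple of $\int(\alpha^2+|\omega|^2)^s|\hat f|^2d\omega$. This norm is dominated by the $L^2$ norms of the derivatives of order at most $k$. Multiplication by a smooth compactly supported function is bounded on $H$. The *splitting at scale $r$* is the orthogonal decomposition $f=f_{\rm lo}+f_{\rm hi}$ into the frequencies $|\omega|\le1/r$ and $|\omega|>1/r$.

Let $u_x=K(\cdot-x)$, so that $\langle f,u_x\rangle=f(x)$. For a finite signed measure $\zeta$, put $u(\zeta)=\int u_x\,d\zeta$. Then $\|u(\zeta)\|^2=\int S|\hat\zeta|^2$, which is positive unless $\zeta=0$. Write $f\otimes g$ for the operator $\langle g,\cdot\rangle f$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

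I use three inequalities repeatedly. First, a change of variables gives

$$\|g((\cdot-x)/r)\|\le r^{-\nu}\|g\|,\qquad 0<r\le1. \tag{A.1}$$

Second, $S$ is integrable and $S(\omega/2)\le CS(\omega)$, so $S*S\le CS$. Therefore

$$\Big\|\int u_x\otimes u_x\,d\zeta\Big\|_2^2=\int(S*S)|\hat\zeta|^2\le C\|u(\zeta)\|^2. \tag{A.2}$$

Third, if the points $x_i$ are at least $r$ apart and $q>d/2$, then

$$\sum_i\sup_{B(x_i,r)}f^2\le C_q\,r^{-d}\int(1+r^2|\omega|^2)^q|\hat f|^2d\omega. \tag{A.3}$$

To prove (A.3), rescale to $r=1$ and write $f=J*g$, where $\hat J=(1+|\omega|^2)^{-q/2}$. This Bessel kernel satisfies $\int J(z)^2\exp(|z|)\,dz<\infty$. Hence $f(x)^2\le C\int g(z)^2\exp(-|x-z|)\,dz$, and summing over $i$ gives the claim. Taking $q=s$ shows that, for the splitting at scale $r$,

$$\sum_i\sup_{B(x_i,r)}f_{\rm hi}^2\le Cr^{2\nu}\|f\|^2. \tag{A.4}$$

For a finite measure $\mu$ on $T$, define

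$$A=\int u_x\otimes u_x\,d\mu,\qquad G=(I+A)^{-1},\qquad F(\mu)=\operatorname{tr}(I-G)^2.$$

The positive eigenvalues of $A$ are the $\lambda_j$. Thus $F=2\mathcal I$, and $F$ increases with $\mu$. Also $0\le I-G\le A$ and $I-G\le I$. Put

$$v_x=G^{1/2}u_x,\qquad g_i(x)=\langle u_x,G^iu_x\rangle\quad(i=1,2,3),\qquad\psi=2(g_2-g_3).$$

Here $g_1$ is the kriging variance. We have $\sigma^2\ge g_1\ge g_2\ge g_3>0$. The Cauchy–Schwarz inequality gives $g_2^2\le g_1g_3$ and

$$\langle e,f\rangle^2\le\langle e,Ge\rangle\Big(\|f\|^2+\int f^2d\mu\Big),\qquad e,f\in H. \tag{A.5}$$

If $\mu+w\delta_x$ is nonnegative, the Sherman–Morrison formula gives

$$F(\mu+w\delta_x)-F(\mu)=\frac{w\psi(x)}{1+wg_1(x)}+\Big\{\frac{wg_2(x)}{1+wg_1(x)}\Big\}^2. \tag{A.6}$$

Differentiating $G$ shows that $t\mapsto F(\mu+t\zeta)$ has first derivative $\int\psi\,d\zeta$ at 0. Its second derivative there is

$$F''(\mu;\zeta)=2\operatorname{tr}(ZGZG)-4\operatorname{tr}\{G(I-G)Z^2\},\qquad Z=\int v_z\otimes v_z\,d\zeta(z). \tag{A.7}$$

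### Bounds Valid for All Designs

**Lemma A.1.** Let $0<r\le1$ and $x\in\mathbb R^d$, and use the splitting at scale $r$. For multi-indices $\gamma$ with $1\le|\gamma|\le m$, define $p_\gamma\in H$ by $\langle f,p_\gamma\rangle=\partial^\gamma f_{\rm lo}(x)/\gamma!$.

(a) We have $\|p_\gamma\|^2\le C\log(2/r)$, and there is an operator $L$ with $\|L\|\le C$ such that

$$u_{x+ry}=u_x+\sum_{1\le|\gamma|\le m}r^{|\gamma|}y^\gamma p_\gamma+r^\nu Lu_y,\qquad|y|\le1.$$

(b) Suppose that $x\in T$ and $g_1\le\Lambda r^{2\nu}$ on $T$. Then $\|G^{1/2}p_\gamma\|\le Cr^{\nu-|\gamma|}$, and there is an operator $L'$ with $\|L'\|\le C$ such that $v_{x+ry}=r^\nu L'u_y$ for $|y|\le1$.

(c) If in addition $g_1(x)\ge r^{2\nu}/\Lambda$, then $\mu(B(x,\kappa r))\le4\Lambda r^{-2\nu}$.

In (b) and (c), the constants also depend on $\Lambda$.

*Proof.* (a) For every $\gamma$,

$$\sup|\partial^\gamma f_{\rm lo}|^2\le C\|f\|^2\int_{|\omega|\le1/r}|\omega|^{2|\gamma|}S(\omega)\,d\omega.$$

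The integral is at most $C\log(2/r)$ if $|\gamma|\le m$, and at most $Cr^{2\nu-2|\gamma|}$ if $|\gamma|\ge m+1$. The first bound gives the claim about $p_\gamma$.

Let $Q(y)$ be the remainder of $y\mapsto f_{\rm lo}(x+ry)$ after its Taylor polynomial of degree $m$ at 0. By the second bound, the derivatives of $Q$ of order at most $k$ are bounded by $Cr^\nu\|f\|$ on $|y|\le2$. A change of variables gives $\|f_{\rm hi}(x+r\,\cdot)\|\le Cr^\nu\|f\|$, and hence $|f_{\rm hi}(x)|\le Cr^\nu\|f\|$. The linear map

$$f\mapsto r^{-\nu}\chi\cdot\{Q+f_{\rm hi}(x+r\,\cdot)-f_{\rm hi}(x)\}$$

therefore has norm at most $C$ on $H$. Take $L$ to be its adjoint.

(b) By (a), $v_{x+ry}=P(y)+r^\nu G^{1/2}Lu_y$, where $P$ is an $H$-valued polynomial of degree at most $m$. On the set $\{|y|\le1:x+ry\in T\}$, which contains a ball of radius $\kappa$, we have $\|P(y)\|\le Cr^\nu$. Thus every coefficient of $P$ has norm at most $Cr^\nu$. This proves the first claim. The second follows because, on the unit ball, each monomial $y^\gamma$ is the inner product of $u_y$ with the fixed element $z\mapsto\chi(z)z^\gamma$ of $H$.

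(c) By (b), $\|v_{x+ry}-v_x\|\le Cr^\nu\|u_y-u_0\|\le\|v_x\|/2$ for $|y|\le\kappa$. Hence $\langle v_x,v_z\rangle\ge g_1(x)/2$ for $z\in B(x,\kappa r)$. On the other hand,

$$\int\langle v_x,v_z\rangle^2d\mu(z)=\langle v_x,(I-G)v_x\rangle\le g_1(x).$$

It follows that $\mu(B(x,\kappa r))\le4/g_1(x)$. ∎

Part (b) of the next lemma is the known order of the information (Castruccio 2026). I include a proof so that general measures are covered.

**Lemma A.2.**

(a) If $J$ balls of radius $r\le1$ cover the support of $\mu$, then $F(\mu)\le\operatorname{tr}(I-G)\le C\{J+\mu(T)r^{2\nu}\}$. In particular, $\operatorname{tr}(I-G)\le Ct^a$ if $\mu(T)\le t$ and $t\ge1$.

(b) For large $n$, the maximum of $F$ over designs of effort $n$ lies between $\kappa N$ and $CN$. The same holds for exact designs.

(c) Given $\kappa_0>0$, there is $\kappa>0$ such that, for large $n$, the conditions $\mu(T)\le n$ and $F(\mu)\ge\kappa_0N$ imply $\max_T\psi\ge\kappa h^{2\nu}$.

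(d) For every $\mu$, $\max_Tg_2\ge\kappa\max_Tg_1$.

*Proof.* (a) Let $\Pi$ be the projection onto the span of the vectors $u_x$ and $p_\gamma$ attached to the centers of the balls. Its rank is at most $CJ$. By Lemma A.1(a), $\|(I-\Pi)u_z\|\le Cr^\nu$ on the support of $\mu$. The claim follows from $\operatorname{tr}(I-G)\le\operatorname{tr}\Pi+\operatorname{tr}\{(I-\Pi)A\}$. For the last assertion take $r=t^{-1/(2s)}$.

(b) The upper bound follows from (a). For the lower bound, choose $J$ points $x_i\in T$ that are at least $4h$ apart, with $\kappa N\le J\le N/2$. Give each of them $\lceil h^{-2\nu}\rceil$ readings, and place the remaining effort anywhere. For real numbers $t_i$, the function $f=\sum t_i\chi((\cdot-x_i)/h)$ satisfies $\|f\|^2\le Ch^{-2\nu}\sum t_i^2$ by (A.1). Since $\langle f,\sum t_iu_{x_i}\rangle=\sum t_i^2$, we obtain $\|\sum t_iu_{x_i}\|^2\ge\kappa h^{2\nu}\sum t_i^2$. Thus $A$ has at least $J$ eigenvalues that are at least $\kappa$.

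(c) Apply (a) to $\mu/t$, where $1\le t\le n$. It shows that at most $Ct^{-a}N$ eigenvalues of $A$ exceed $t$. Fix $t$ so that this number is at most $\kappa_0N/2$. Then

$$\int\psi\,d\mu=2\sum_j\frac{\lambda_j^2}{(1+\lambda_j)^3}\ge\frac{\kappa_0N}{1+t}.$$

The claim follows because $N/n=h^{2\nu}$.

(d) Write $\max_Tg_1=\sigma^2r^{2\nu}$, where $0<r\le1$. Lemma A.1(c), applied at a maximizer, yields a ball $B(z,\kappa r)\subset T$ of $\mu$-measure at most $Cr^{-2\nu}$. Take equally spaced collinear points $z_0=z,z_1,\ldots,z_{m+1}$ in this ball, with spacing $\ell=\kappa r/(m+1)$. Put

$$e=\sum_i(-1)^i\binom{m+1}{i}u_{z_i}.$$

This difference annihilates polynomials of degree at most $m$, so $\|e\|\le Cr^\nu$ by Lemma A.1(a). The function $f=\chi(2(\cdot-z)/\ell)$ has $\langle e,f\rangle=1$ and $\|f\|^2+\int f^2d\mu\le Cr^{-2\nu}$. By (A.5), $\langle e,Ge\rangle\ge\kappa r^{2\nu}$, and hence $\|Ge\|\ge\kappa r^\nu$. Therefore $g_2(z_i)=\|Gu_{z_i}\|^2\ge\kappa r^{2\nu}$ for some $i$. ∎

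### Regularity of Optimal Designs

For $\Lambda\ge1$, consider the conditions

$$g_1\le\Lambda h^{2\nu}\ \text{ on }T, \tag{R1}$$

$$\mu(B(z,h))\le\Lambda h^{-2\nu}\ \text{ for all }z\in\mathbb R^d, \tag{R2}$$

$$g_2(x)\ge h^{2\nu}/\Lambda. \tag{R3}$$

Call $\mu$ *$\Lambda$-regular* if (R1) and (R2) hold, and (R3) holds at every site $x$. Write $F^*=2\mathcal I_n^*$, and let $\|\cdot\|_{TV}$ be the total variation norm.

**Lemma A.3.** There are constants $\eta\in(0,1]$ and $\Lambda$ such that, for large $n$, a design $\mu$ of effort $n$ is $\Lambda$-regular in each of the following cases.

(i) $F(\mu)\ge F^*/2$, and $F(\mu')\le F(\mu)+\eta h^{2\nu}\|\mu'-\mu\|_{TV}$ for all designs $\mu'$ of effort $n$.

(ii) $\mu$ is an optimal exact design.

*Proof.* I first show that effort can be removed cheaply: a design of effort $n+w$ can be reduced to effort $n$ with a loss in $F$ of at most $Cwh^{2\nu}$.

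For general designs, scale the measure down. If $\bar\mu$ is a probability measure and $t\ge n$, then Lemma A.2(a) gives

$$\frac{d}{dt}F(t\bar\mu)=\frac2t\sum_j\frac{\lambda_j^2}{(1+\lambda_j)^3}\le Ct^{a-1}\le Ch^{2\nu},$$

where the $\lambda_j$ belong to $t\bar\mu$.

For exact designs, remove readings one at a time. By (A.6), removing a reading at a point $x$ with $g_1(x)\le1/2$ costs

$$F(\mu)-F(\mu-\delta_x)\le2\psi(x)\le4g_2(x)\le4g_1(x). \tag{A.8}$$

Since $\int g_1\,d\mu=\operatorname{tr}(I-G)$, an exact design with $t\ge n$ readings has one with $g_1\le Ct^{a-1}\le Ch^{2\nu}$. This proves the claim in both cases.

*Condition (R1).* Let $g^*=\max_Tg_1$ and $w=\lceil1/g^*\rceil$. Add effort $w$ at a maximizer of $g_2$. By (A.6) and Lemma A.2(d), $F$ increases by at least a constant $\kappa$. Now remove effort $w$ cheaply. The resulting design is within $2w$ of $\mu$ in total variation. In either case (i) or case (ii), it follows that $\kappa\le(C+2)wh^{2\nu}$. For large $n$ this forces $w\ge2$, and then $g^*\le2/w\le Ch^{2\nu}$.

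*Condition (R3) in case (i).* Let $x$ be a site, $U$ a small ball around $x$, and $y$ a maximizer of $\psi$. Differentiate the hypothesis in the direction $\delta_y-\mu|_U/\mu(U)$, and let $U$ shrink. This gives $\psi(x)\ge\psi(y)-2\eta h^{2\nu}$. By Lemma A.2(b) and (c), $\psi(y)\ge\kappa h^{2\nu}$, where $\kappa$ does not depend on $\eta$. Taking $\eta\le\kappa/4$ gives $g_2(x)\ge\psi(x)/2\ge\kappa h^{2\nu}/4$.

*Condition (R3) in case (ii).* Let $\mu^-=\mu-\delta_x$. By (R1) and (A.8), $F(\mu^-)\ge F(\mu)-2\ge\kappa N$. Apply Lemma A.2(c) and (A.6) to $\mu^-$, using $g_1\le\sigma^2$. They show that one suitably placed reading raises $F(\mu^-)$ by at least $\kappa h^{2\nu}$. By optimality, $F(\mu)-F(\mu^-)\ge\kappa h^{2\nu}$. Now (A.8) gives (R3).

*Condition (R2).* Since $g_1\ge g_2$, Lemma A.1(c) with $r=h$ gives $\mu(B(x,\kappa h))\le Ch^{-2\nu}$ at every site $x$. The sites in any ball of radius $h$ can be covered by a bounded number of such balls. ∎

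**Lemma A.4.** Let $\mu$ be $\Lambda$-regular. Let $\mu'$ be another design, with operator $A'$, and suppose that $E=G^{1/2}(A'-A)G^{1/2}$ satisfies $\|E\|\le1/(4\Lambda)$. Then, with $4\Lambda$ in place of $\Lambda$, $\mu'$ satisfies (R1), and it satisfies (R3) at every site of $\mu$.

*Proof.* We have $G'=G^{1/2}(I+E)^{-1}G^{1/2}\le2G$, which gives (R1). Also,

$$\|G'u_x-Gu_x\|\le2\|E\|\,\|v_x\|\le h^\nu/(2\sqrt\Lambda).$$

Since $g_2(x)=\|Gu_x\|^2$, this gives (R3). ∎

### Local Convexity

**Lemma A.5.** For each $\Lambda\ge1$, there is $\epsilon\in(0,1)$ such that the following holds for all $h\le1$. Let $\mu$ satisfy (R1) and (R2), and let (R3) hold at a point $x\in T$. Let $\zeta\ne0$ be a finite signed measure on $T\cap B(x,\epsilon h)$.

(i) If $\zeta$ annihilates all polynomials of degree at most $m$, then $F''(\mu;\zeta)\ge\Lambda^{-3}h^{2\nu}\|u(\zeta)\|^2$.

(ii) If $\nu=1$ and $\zeta=\delta_y-\delta_x$, then $F''(\mu;\zeta)>0$.

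*Proof.* Constants may depend on $\Lambda$. The symbol $o(1)$ denotes a quantity that tends to 0 with $\epsilon$, uniformly in $h$, $\mu$, $x$ and $\zeta$. Put $e=u(\zeta)$, $\bar e=G^{1/2}e$ and $v=v_x$. Since $\zeta$ has total mass 0, the operator in (A.7) is

$$Z=\bar e\otimes v+v\otimes\bar e+R,\qquad R=\int(v_z-v)\otimes(v_z-v)\,d\zeta(z).$$

I claim that

$$\langle\bar e,(I-G)\bar e\rangle=o(1)\|\bar e\|^2\qquad\text{and}\qquad\|R\|_2=o(1)h^\nu\|\bar e\|. \tag{A.9}$$

*Proof of (A.9) in case (i).* Let $r=\epsilon h$, and let $\tilde\zeta$ be the image of $\zeta$ under $z\mapsto(z-x)/r$. It is supported in the unit ball. By duality, (A.1) gives

$$\|u(\tilde\zeta)\|\le r^{-\nu}\|e\|. \tag{A.10}$$

For $|\omega|\le1/r$, subtract from $y\mapsto\exp(ir\omega'y)$ its Taylor polynomial of degree $m$ and multiply by $\chi$. The real and imaginary parts of the result have norm at most $C|r\omega|^{m+1}$. Hence

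$$|\hat\zeta(\omega)|\le C|r\omega|^{m+1}r^{-\nu}\|e\|.$$

Split $e$ at scale $r'=\epsilon^{1/2}h$, which lies between $r$ and $h$. The last bound gives

$$\|e_{\rm lo}\|^2=\int_{|\omega|\le1/r'}S|\hat\zeta|^2\le C\epsilon^{m+1-\nu}\|e\|^2.$$

Cover $T$ by balls of radius $r'$ whose centers are at least $r'$ apart. Then (R2) and (A.4) give

$$\langle e_{\rm hi},Ae_{\rm hi}\rangle=\int e_{\rm hi}^2\,d\mu\le C(r'/h)^{2\nu}\|e\|^2=C\epsilon^\nu\|e\|^2.$$

Because $I-G$ is dominated by both $I$ and $A$, and $m+1>\nu$, it follows that $\langle e,(I-G)e\rangle=o(1)\|e\|^2$. Consequently

$$\|\bar e\|^2=\{1-o(1)\}\|e\|^2, \tag{A.11}$$

and the first part of (A.9) holds.

For the second part, apply Lemma A.1(b) at scale $h$, and then Lemma A.1(a) at the origin at scale $\epsilon$. For $|y|\le1$, this gives

$$v_{x+ry}-v=h^\nu L'\Big(\sum_{1\le|\gamma|\le m}\epsilon^{|\gamma|}y^\gamma p_\gamma+\epsilon^\nu Lu_y\Big).$$

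Substituting into $R$ produces three kinds of integrals:

$$\int y^{\gamma+\gamma'}d\tilde\zeta,\qquad\int y^\gamma u_y\,d\tilde\zeta,\qquad\int u_y\otimes u_y\,d\tilde\zeta.$$

Each is bounded by $C\|u(\tilde\zeta)\|$, in absolute value, in $H$, and in Hilbert–Schmidt norm, respectively. For the first two, this holds because $\chi$ times a monomial belongs to $H$ and multiplies $H$ boundedly. For the third, it is (A.2). Moreover, the first integral vanishes unless $|\gamma+\gamma'|\ge m+1$. Hence

$$\|R\|_2\le Ch^{2\nu}\big(\epsilon^{m+1}+\epsilon^{1+\nu}+\epsilon^{2\nu}\big)\log(2/\epsilon)\,\|u(\tilde\zeta)\|.$$

By (A.10) and (A.11), this is $o(1)h^\nu\|\bar e\|$.

*Proof of (A.9) in case (ii).* Here $R=\bar e\otimes\bar e$, and $\|\bar e\|=o(1)h$ by Lemma A.1(b). This gives the second part.

For the first part, put $\ell=|y-x|$ and split at scale $h$. Let $f=G^{1/2}g$ with $\|g\|\le1$. The first claim of Lemma A.1(b), applied at each point of $T$, gives $|\nabla f_{\rm lo}|\le C$ on $T$. Since $T$ is convex,

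$$|\langle g,G^{1/2}e_{\rm lo}\rangle|=|f_{\rm lo}(y)-f_{\rm lo}(x)|\le C\ell.$$

Thus $\|G^{1/2}e_{\rm lo}\|\le C\ell$. Next, $|\hat e(\omega)|\le C\ell|\omega|^{-d-1}$. Therefore (R2) and (A.3) with $q=(d+1)/2$ give

$$\langle e_{\rm hi},Ae_{\rm hi}\rangle\le Ch^{-2-d}\int_{|\omega|>1/h}(h|\omega|)^{d+1}\ell^2|\omega|^{-2d-2}\,d\omega\le C\ell^2.$$

These two bounds imply $\langle\bar e,(I-G)\bar e\rangle\le C\ell^2$. On the other hand, integrating $S|\hat\zeta|^2$ over $1/h<|\omega|\le1/\ell$ gives

$$\|G^{1/2}e_{\rm hi}\|^2\ge\|e_{\rm hi}\|^2-C\ell^2\ge\kappa\ell^2\log(h/\ell)-C\ell^2.$$

Since $h/\ell\ge1/\epsilon$, the ratio $\|\bar e\|/\ell$ tends to infinity as $\epsilon\to0$. This completes the proof of (A.9).

*Conclusion.* The quadratic form in (A.7) is bounded by $C\|Z\|_2^2$, and $\|v\|\le Ch^\nu$. By (A.9), replacing $Z$ with $Z_0=\bar e\otimes v+v\otimes\bar e$ changes the form by $o(1)h^{2\nu}\|\bar e\|^2$. With $V=G(I-G)$, direct calculation gives

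$$\operatorname{tr}(Z_0GZ_0G)=2\langle\bar e,G\bar e\rangle\langle v,Gv\rangle+2\langle\bar e,Gv\rangle^2,$$

$$\operatorname{tr}(VZ_0^2)=\|\bar e\|^2\langle v,Vv\rangle+\|v\|^2\langle\bar e,V\bar e\rangle+2\langle\bar e,v\rangle\langle V\bar e,v\rangle.$$

By (A.9), $\|(I-G)\bar e\|$ and $\|V\bar e\|$ are $o(1)\|\bar e\|$. Also $\langle v,Gv\rangle=g_2(x)$ and $\langle v,Vv\rangle=g_2(x)-g_3(x)$. The terms in $g_2$ cancel, leaving

$$F''(\mu;\zeta)\ge\{4g_3(x)-o(1)h^{2\nu}\}\|\bar e\|^2.$$

Finally, $g_3(x)\ge g_2(x)^2/g_1(x)\ge\Lambda^{-3}h^{2\nu}$. Both assertions follow for small $\epsilon$, with (A.11) used in case (i). ∎

### Proof of Theorem 1

An optimal design is $\Lambda$-regular by Lemma A.3(i). Take $\epsilon$ from Lemma A.5. Let $M=\binom{m+d}{d}$ be the dimension of the space of polynomials of degree at most $m$.

Suppose that a ball of radius $\epsilon h/3$ contains $M+1$ sites, and let $x$ be one of them. Surround these sites by disjoint balls $U_0,\ldots,U_M\subset B(x,\epsilon h)$. Each has positive measure. By counting dimensions, some nonzero combination $\zeta=\sum t_i\,\mu|_{U_i}$ annihilates all polynomials of degree at most $m$. Then $\mu+t\zeta$ is a design of effort $n$ for all small $|t|$, and $F''(\mu;\zeta)>0$ by Lemma A.5(i). This contradicts optimality and proves (a).

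Since $n/N=h^{-2\nu}$, the first bound in (b) is (R2). For the second, apply (A.5) with $e=u_x$ and $f=\chi(2(\cdot-x)/(C_0h))$. For large $n$, (R1) and (A.1) give

$$1\le C\Lambda C_0^{-2\nu}+\Lambda h^{2\nu}\mu(B(x,C_0h)).$$

Choose $C_0$ so that the first term is at most $1/2$. This proves (b).

By (a), there are at most $CN$ sites. By (b), each carries effort at most $Cn/N$, so there are at least $\kappa N$. ∎

### Proof of Theorem 2

In both cases $\mu$ is $\Lambda$-regular, and the proof of Theorem 1(b) used nothing else. In both cases the support is finite, so every site has positive mass.

Take $\epsilon$ from Lemma A.5 for the constant $4\Lambda$. Suppose that $x\ne y$ are sites with $|x-y|\le\epsilon h$, and put $\zeta=\delta_y-\delta_x$. Case (i) of that lemma covers $\zeta$ when $\nu<1$, because then $m=0$. Case (ii) covers it when $\nu=1$.

If $\mu$ is optimal among all designs, then $F''(\mu;\zeta)>0$ is already a contradiction.

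If $\mu$ is an optimal exact design, consider the designs $\mu_t=\mu+t\zeta$ for $|t|\le1$. They satisfy (R2) with constant $2\Lambda$. The operator $E$ of Lemma A.4 has norm at most $g_1(x)+g_1(y)\le2\Lambda h^{2\nu}$, which is below $1/(4\Lambda)$ for large $n$. Hence Lemma A.5 applies to every $\mu_t$, and $F(\mu_t)$ is strictly convex on $[-1,1]$. One of the exact designs $\mu_{-1}$ and $\mu_1$ is then better than $\mu$, again a contradiction.

The sites are therefore more than $\epsilon h$ apart. The bounds on their number follow as in Theorem 1. ∎

### Proof of Theorem 3

Write $D=D(\mu)$. The claim is trivial if $D>1/2$, so assume that $D\le1/2$.

*Passing to a regular design.* Following Ekeland's (1974) variational principle, let $\mu_0$ maximize

$$F(\mu')-\eta h^{2\nu}\|\mu'-\mu\|_{TV}$$

over designs $\mu'$ of effort $n$. The maximum exists because this function is weakly upper semicontinuous. Comparison with $\mu'=\mu$ gives

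$$F(\mu_0)\ge F(\mu),\qquad\|\mu_0-\mu\|_{TV}\le\frac{DF^*}{\eta h^{2\nu}}\le CDn. \tag{A.12}$$

By the triangle inequality, $\mu_0$ satisfies condition (i) of Lemma A.3. Hence it is $\Lambda$-regular.

*Rearranging within small balls.* Let $r=\epsilon h$, where the constant $\epsilon<1$ is chosen below. Let $x_1,\ldots,x_J$ be a maximal set of sites of $\mu_0$ that are at least $r$ apart. Then $J\le C\epsilon^{-d}N$. Write $\mu_0=\sum_{i=1}^J\mu_i$, with $\mu_i\ge0$ supported in $T\cap B(x_i,r)$.

Let $\mathcal C_i$ be the set of nonnegative measures on $T\cap B(x_i,r)$ that give the same integral as $\mu_i$ to every polynomial of degree at most $2k$. This set is convex and weakly compact, and its members have mass at most $\Lambda h^{-2\nu}$. Consider any design $\xi=\sum\xi_i$ with $\xi_i\in\mathcal C_i$. Since $\xi(B(z,h))\le\mu_0(B(z,3h))$, it satisfies (R2) with a constant $\Lambda'\ge4\Lambda$ that does not depend on $\epsilon$.

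To verify (R1) and (R3), split $f\in H$ at scale $r$. Let $P_i$ be the Taylor polynomial of degree $k$ of $f_{\rm lo}$ at $x_i$. Apply (A.4) to $f_{\rm hi}$, and (A.3) to the derivatives of $f_{\rm lo}$ of order $k+1$. Since $k+1\ge s$,

$$\sum_i\sup_{B(x_i,r)}(f-P_i)^2\le Cr^{2\nu}\|f\|^2+Cr^{-d}\int_{|\omega|\le1/r}|r\omega|^{2k+2}|\hat f|^2d\omega\le Cr^{2\nu}\|f\|^2.$$

The sum $\sum_i\int P_i^2\,d\xi_i$ is the same for all choices of the $\xi_i$. The triangle inequality therefore gives

$$\big|\,\|f\|_{L^2(\xi)}-\|f\|_{L^2(\mu_0)}\big|\le C\epsilon^\nu\|f\|,$$

and hence

$$\Big|\int f^2\,d(\xi-\mu_0)\Big|\le C\epsilon^\nu\Big(\|f\|^2+\int f^2d\mu_0\Big).$$

This says that the operator $E$ of Lemma A.4, for the pair $\mu_0$ and $\xi$, has norm at most $C\epsilon^\nu$. Fix $\epsilon$ so small that this is at most $1/(4\Lambda)$ and that Lemma A.5 holds for $\Lambda'$. Then Lemma A.5(i) applies to every such $\xi$ at every $x_i$.

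*Moving to extreme points.* It follows that the continuous function

$$\Phi(\xi_1,\ldots,\xi_J)=F\Big(\sum_i\xi_i\Big)-\frac{h^{2\nu}}{2\Lambda'^3}\sum_i\|u(\xi_i-\mu_i)\|^2$$

is convex in each $\xi_i\in\mathcal C_i$ separately. By Bauer's maximum principle, a continuous convex function on a compact convex set attains its maximum at an extreme point. Starting from $(\mu_1,\ldots,\mu_J)$, we may therefore replace each coordinate in turn by an extreme point $\xi_i$ without decreasing $\Phi$. Since $F(\sum\xi_i)\le F^*$ and $F(\mu_0)\ge(1-D)F^*$,

$$\sum_i\|u(\xi_i-\mu_i)\|^2\le Ch^{-2\nu}DN. \tag{A.13}$$

An extreme point of $\mathcal C_i$ has at most $\binom{2k+d}{d}$ sites. Otherwise, the dimension count in the proof of Theorem 1 would exhibit it as the midpoint of a segment in $\mathcal C_i$. Let $\Sigma_i$ be the support of $\xi_i$, and put $\Sigma=\bigcup\Sigma_i$. Then $\Sigma$ has at most $C_1N$ points.

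*Bounding the distant effort.* For $0<t\le1$, define

$$f_i(z)=1-\prod_{y\in\Sigma_i}\big\{1-\chi\big(2(z-y)/(th)\big)\big\}.$$

This function takes values in $[0,1]$. It equals 1 on $\Sigma_i$ and vanishes at distances beyond $th$ from $\Sigma_i$. After rescaling by $th$, it has bounded derivatives and support of bounded volume. Thus $\|f_i\|\le C(th)^{-\nu}$ by (A.1). Because $\xi_i$ and $\mu_i$ have equal mass,

$$\mu_i\{\operatorname{dist}(\cdot,\Sigma)>th\}\le\int(1-f_i)\,d\mu_i=\int f_i\,d(\xi_i-\mu_i)\le C(th)^{-\nu}\|u(\xi_i-\mu_i)\|.$$

Sum over $i$, and use the Cauchy–Schwarz inequality and (A.13). This gives

$$\mu_0\{\operatorname{dist}(\cdot,\Sigma)>th\}\le Ct^{-\nu}h^{-2\nu}ND^{1/2}=Cn\,t^{-\nu}D^{1/2}.$$

Together with (A.12), this proves (3). ∎

### Proof of Corollary 1

Let the $\lambda_j$ and $\mathcal I=\mathcal I(\mu)$ be evaluated at $c_0$, so that $Z_j\sim N(0,1+\theta\lambda_j)$. For $|\theta-1|\le\rho<1$, the information about $\theta$ is at most $\mathcal I/(1-\rho)^2$.

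The van Trees inequality bounds the Bayes quadratic risk below by the reciprocal of the sum of the average Fisher information and the information of the prior (Gill and Levit 1995). The squared-cosine prior on $[1-\rho,1+\rho]$ has information $\pi^2/\rho^2$. In the other direction, the estimator

$$\hat\theta=1+\frac1{2\mathcal I}\sum_j\frac{\lambda_j(Z_j^2-1-\lambda_j)}{(1+\lambda_j)^2}$$

is unbiased and has variance at most $(1+\rho)^2/\mathcal I$. Hence

$$\Big\{\frac{\mathcal I}{(1-\rho)^2}+\frac{\pi^2}{\rho^2}\Big\}^{-1}\le\mathcal R(\mu,\rho)\le\frac{(1+\rho)^2}{\mathcal I}.$$

Both claims follow from Lemma A.2(b) and (4). ∎

### Proof of Corollary 2

Let $\mu^*$ be an optimal design. By Theorem 1, it has $J\le CN$ sites. Multiply its weights by $1-J/n$, round them up, and place any unused readings anywhere. This gives an exact design of effort $n$. Since $F(t\mu^*)\ge t^2F(\mu^*)$ for $0\le t\le1$, its deficiency is at most $2J/n\le Ch^{2\nu}$. An optimal exact design does at least as well. Now apply (3) with $t=h^{1/2}$. ∎

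### Proof of Theorem 4

Put $\varphi(\lambda)=\lambda^2/(1+\lambda)^2$. The calculation behind (A.6) shows that adding a positive rank-one operator of norm $\lambda$ to a positive trace-class operator raises $\operatorname{tr}\varphi$ by at most $3\lambda/(1+\lambda)$. Hence, for positive trace-class operators $U$ and $V$,

$$\operatorname{tr}\varphi(U+V)\le\operatorname{tr}\varphi(U)+3\operatorname{tr}\{V(I+V)^{-1}\}.$$

By (1), the two spectral densities satisfy $S_1/S_2\to1$ as $|\omega|\to\infty$. For each $\epsilon>0$, there is therefore a Matérn spectral density $S_3$ of smoothness $\nu+1$ with $S_1\le(1+\epsilon)S_2+S_3$. The corresponding integral operators on $L^2(\mu)$ satisfy the same inequality. Since $\varphi$ is increasing, Lemma A.2(a) applied to $S_3$ gives

$$\mathcal I_1(\mu)\le(1+\epsilon)^2\,\mathcal I_2(\mu)+C_\epsilon\,n^{d/(2\nu+2+d)}.$$

The same holds with the indices exchanged. Both informations are at most $CN$, the last term is $o(N)$, and $\epsilon$ is arbitrary. This proves the first claim. The second follows from Lemma A.2(b). ∎
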